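# Sharp Limits on the Number of Random Subspaces That Low-Rank Representation Can Segment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we ask how far the segmentation guarantee of Low-Rank Representation (LRR) extends beyond independent subspaces. For $k$ subspaces of dimension $r$ in $\mathbb R^d$, independence requires $k\le d/r$. We first prove obstructions that hold for the LRR affinity matrix of any data set. We then study clean data from subspaces with Gaussian random bases, where $\ln^3d\le r\le d/2$, $\ln k=o(d)$, and each subspace carries between $(r+\ln k)\ln^3d$ and $\mathrm{poly}(d)$ random samples. In this model the minimum normalized cut has an all-or-nothing threshold at $\ln k=d/(2\sqrt r)$. Below it, the cut is exactly the true segmentation. Above it, the accuracy of every minimum cut tends to zero, although the subspaces are pairwise disjoint and the row space is recovered exactly. The polynomial-time spectral relaxation labels almost all samples correctly when $d<kr\ll d^2$, while its eigenvectors lose their alignment with the classes when $kr\gg d^2$. For polynomially many subspaces, the LRR estimate of $k$ returns 1 once $kr$ exceeds $d$ by an explicit constant factor.

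## I. Introduction

Subspace segmentation divides a set of vectors according to the linear subspaces they come from. The LRR method of Liu, Lin, Yan, Sun, Yu and Ma [1] does this in two stages. A convex program first recovers the row space of the clean data. The row space is then turned into an affinity matrix, which is partitioned by Normalized Cuts (NCut) [2].

The recovery theorems of [1] concern the first stage. The second stage is justified when the subspaces are independent, because the affinity matrix is then block-diagonal. For subspaces that are only pairwise disjoint, [1] gives numerical evidence that segmentation remains accurate, and on this basis takes row space recovery as its goal. The reach of the whole theory therefore depends on the following question.

**Problem 1.1 (Capacity of LRR).** Suppose that the row space has been recovered exactly. How many pairwise disjoint subspaces can the second stage segment?

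The obstacle turns out to be a competing partition that ignores the subspaces. One can pick $k$ random directions and group the samples by the nearest direction. For large $k$ these groups are tighter than the true classes. We show that on random subspaces no other partition overtakes the true one substantially earlier. Our contributions are as follows.

- For arbitrary data, we bound the number of classes that NCut, its leading eigenvectors, and the model estimation procedure of [1] can reflect. The first two bounds depend only on the dimension, the mean within-class affinity and the imbalance of the degrees.
- Under the random model of Assumption 1, we prove that the NCut bound is sharp, including its constant. The minimum cut passes from exact to vanishingly accurate at $\ln k=d/(2\sqrt r)$.
- Under the same model, we prove that the eigenvector bound has the right order. This extends polynomial-time segmentation by LRR, with vanishing error, from $k\le d/r$ to $k=o(d^2/r)$.

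## II. Related Work

The relevant results fall into three groups: analyses of the LRR affinity, guarantees for other affinities, and analyses of clustering objectives.

The projection onto the row space is the Shape Interaction Matrix of Costeira and Kanade [3], which is block-diagonal for independent subspaces. The closest work on dependent subspaces is by Rahmani [4]. He gives conditions under which its within-class entries dominate the average between-class entries, and points out that this property does not guarantee exact clustering. Wang, Xu and Leng [5] go beyond independence by adding an $\ell_1$ penalty to LRR. Ji, Salzmann and Li [6] interpret row normalization and entrywise powering as a polynomial kernel, and Mrabah et al. [7] use the quadratic feature map to shrink the eigenproblem. We use this feature map throughout. We know of no earlier threshold for the number of subspaces that LRR segments.

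For Sparse Subspace Clustering, Soltanolkotabi and Candès [8] exclude false connections when $\ln n\le c(d/r)\ln(N/r)$. Here $n$ is the number of samples, $N$ is the number per subspace, and the random model is close to ours. Heckel and Bölcskei [9] and Li and Gu [10] analyze thresholded inner products. These are efficient methods with different affinities. Our NCut threshold for $\ln k$ exceeds the range in [8] by a factor of order $\sqrt r/\ln(N/r)$, but we do not claim that the minimum cut can be computed efficiently in that range.

NCut is a weighted kernel $k$-means objective [11]. Ling and Strohmer [12] certify optimal cuts by duality when the between-class weight is small. In our setting with $kr\gg d$, almost all of the weight lies between classes. Liu, Wang and Balzano [13] study the K-subspaces objective through covariance bounds that hold for all subsets of samples. We also combine a bound over all subsets with a dual certificate. Our competing partition is Shannon's random codebook [14], and our rounding argument follows Lei and Rinaldo [15].

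## III. Preliminaries and Problem Statement

### A. Summary of Main Notations

The data matrix is $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, and $\Omega=\{\Omega_1,\dots,\Omega_k\}$ is the true partition of the indices. All partitions have $k$ nonempty parts. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For matrices, $T=I+o(1)$ means $\|T-I\|\to0$. The letter $C$ denotes constants, and "with high probability" means with probability tending to 1.

For an index set $S$, let $m(S)=\max_a|S\cap\Omega_a|$. The *accuracy* of a partition $\mathcal P$ is
$$\mathrm{acc}(\mathcal P)=\frac1n\sum_{S\in\mathcal P}m(S).$$
This is the majority-label accuracy that [1] uses for large $k$. It is at least the accuracy under any one-to-one matching of labels.

### B. From the Row Space to a Segmentation

LRR solves
$$\min_{Z,E}\ \|Z\|_*+\lambda\|E\|_{2,1}\quad\text{s.t.}\quad X=AZ+E,\tag{1}$$
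usually with the dictionary $A=X$. Let $U^*\Sigma^*(V^*)^T$ be the skinny SVD of a minimizer $Z^*$. Let $u_1,\dots,u_n$ be the rows of $U^*(\Sigma^*)^{1/2}$, assumed nonzero and scaled to unit length. The affinity matrix of [1, Algorithm 2] is
$$W_{ij}=\langle u_i,u_j\rangle^2.\tag{2}$$
By [1, Theorem 4.3], $\mathrm{rank}(Z^*)\le d$ for every $\lambda$ and every $d\times n$ dictionary. So we may regard the $u_i$ as unit vectors in $\mathbb R^d$.

Put $W(S,S')=\sum_{i\in S,j\in S'}W_{ij}$. The degrees are $\delta_i=\sum_jW_{ij}$, and $\mathrm{vol}(S)=\sum_{i\in S}\delta_i$. The normalized cut of $\mathcal P$ equals $k-\mathrm{NA}(\mathcal P)$, where
$$\mathrm{NA}(\mathcal P)=\sum_{S\in\mathcal P}\frac{W(S,S)}{\mathrm{vol}(S)}.$$
A *minimum cut* is a maximizer of $\mathrm{NA}$. We also define the mean within-part affinity and the degree imbalance:
$$w(\mathcal P)=\frac1n\sum_{S\in\mathcal P}\Psi(S),\qquad \Psi(S)=\frac{W(S,S)}{|S|},\qquad\kappa=\frac{\delta_{\max}}{\delta_{\min}}.$$
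Clearly
$$\mathrm{NA}(\mathcal P)\le n\,w(\mathcal P)/\delta_{\min}.\tag{3}$$

Let $D=\mathrm{diag}(\delta_i)$. The matrix $\bar W=D^{-1/2}WD^{-1/2}$ has eigenvalues $1=\nu_1\ge\dots\ge\nu_n\ge0$ and orthonormal eigenvectors $\phi_j$. The *spectral relaxation* of NCut applies $k$-means to the rows of $\Phi=[\phi_1,\dots,\phi_k]$ or of $D^{-1/2}\Phi$. Let $P$ be the projection onto the span of the vectors $D^{1/2}1_{\Omega_a}$. We measure the *alignment* of the eigenvectors with the classes by
$$\alpha=\frac{\sum_{j\le k}\nu_j\|P\phi_j\|^2}{\sum_{j\le k}\nu_j}\in[0,1].$$

Finally, [1, Algorithm 3] estimates the number of subspaces by
$$\hat k=n-\mathrm{int}\Big(\sum_jf_\tau(1-\nu_j)\Big),\qquad f_\tau(t)=\min\{1,\log_2(1+t^2/\tau^2)\},$$
where $0<\tau<1$ and $\mathrm{int}$ rounds to the nearest integer.

### C. Problem Statement

We make Problem 1.1 precise in the following model.

**Assumption 1.** Each class has $N$ samples, so $n=kN$. For $i\in\Omega_a$ we have $x_i=G_ay_i$. The matrices $G_a\in\mathbb R^{d\times r}$ are standard Gaussian, the $y_i$ are uniform on the unit sphere of $\mathbb R^r$, and all are independent. For a fixed $c_0\ge2$, as $d\to\infty$,
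$$k\ge2,\qquad\ln k=o(d),\qquad\ln^3d\le r\le d/2,\qquad(r+\ln k)\ln^3d\le N\le d^{c_0}.$$
The affinity is built from $Z^*=V_0V_0^T$, the projection onto the row space of $X$.

This $Z^*$ is the minimizer of noiseless LRR [1, Theorem 5.1]. It is also the minimizer of (1) with $A=X$ whenever $\lambda>\|X^\dagger\|$, because every feasible pair satisfies
$$\|Z\|_*\ge\|X^\dagger(X-E)\|_*\ge\|V_0V_0^T\|_*-\|X^\dagger\|\,\|E\|_{2,1}.$$

The subspaces $\mathrm{span}(G_a)$ are uniformly distributed and almost surely pairwise disjoint. Almost surely, $r+1$ samples are linearly dependent exactly when they share a class. So the row space determines $\Omega$ for every $k$, and any failure is due to the second stage.

Throughout, we write
$$R=kr,\qquad s=\frac{2\ln k}d,\qquad\sigma=\max\{s,r^{-1/2}\},\qquad\eta=\frac1d-\frac1R.$$

## IV. Limits for Arbitrary Data

The results of this section hold for any unit vectors $u_1,\dots,u_n\in\mathbb R^d$ in (2). They therefore cover all data, all $\lambda$ and all $d\times n$ dictionaries. All proofs are in the Appendix.

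### A. Normalized Cuts

Let $\mu=\mathbb E\max_{j\le k}\langle u,v_j\rangle^2$, where $u$ is a fixed unit vector and the $v_j$ are independent uniform unit vectors in $\mathbb R^d$.

**Theorem 4.1.** *Every minimum cut $\mathcal P$ satisfies*
$$\kappa\,w(\mathcal P)\ge\frac1d+\Big(\mu-\frac1d\Big)^2.$$
*Moreover, $\mu\ge(1-o(1))\,s/(1+s)$ as $k\to\infty$, uniformly in $d$.*

**Corollary 4.1.** *Let $r\to\infty$ with $r\le d$. Suppose that $\kappa\,w(\Omega)\le(1+o(1))(1/r+1/d)$. If $\Omega$ is a minimum cut, then*
$$\ln k\le(1+o(1))\frac d{2\sqrt r}.$$

Two independent uniform directions in an $r$-dimensional subspace have mean affinity $1/r$. So a new dictionary or parameter can pass this limit only by concentrating the classes on fewer directions or by unbalancing the degrees.

### B. Eigenvectors and Model Estimation

**Theorem 4.2.** *We have*
$$\alpha\le\kappa\,w(\Omega)\max\Big\{1,\frac{d(d+1)}{2k}\Big\}\qquad\text{and}\qquad\hat k\le\frac d{1-\tau}.$$

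## V. Segmentation of Random Subspaces by LRR

We now show that random subspaces attain the bounds for NCut and for the eigenvectors.

### A. Exactness and Failure of Normalized Cuts

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$. Under Assumption 1, the following hold with high probability.*

*(a) If $\ln k\le(1-\varepsilon)\,d/(2\sqrt r)$, then $\Omega$ is the unique minimum cut.*

*(b) If $\ln k\ge(1+\varepsilon)\,d/(2\sqrt r)$, then every minimum cut has accuracy $o(1)$.*

Part (a) covers every $k$ below the threshold, including the mildly dependent case $kr\approx d$. Part (b) holds even for very well separated subspaces. When $r=o(d)$, all principal angles between all pairs tend to $90^\circ$, by fact (F1) of the Appendix applied to $[G_a,G_b]$.

Both parts rest on one inequality.

**Lemma 5.1.** *Under Assumption 1 with $R>d$, with high probability every nonempty index set $S$ satisfies*
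$$\Psi(S)\le\eta|S|+\frac{m(S)}r+s^2\big(|S|-m(S)\big)+o(\sigma^2)\,(|S|+N),$$
*where the term $o(\sigma^2)$ does not depend on $S$.*

Above the background level $\eta$, a sample thus earns at most $1/r$ if it belongs to the largest class in its part, and at most $s^2$ otherwise. The threshold is the point where $s^2=1/r$.

### B. The Spectral Relaxation

**Theorem 5.2.** *Under Assumption 1 with $kr>d$, the following hold with high probability.*

*(a) If $kr/d^2\to0$, then $\alpha\to1$. Moreover, every constant-factor approximate solution of the $k$-means step has accuracy $1-o(1)$.*

*(b) If $kr/d^2\to\infty$, then $\alpha\to0$.*

Constant-factor solutions can be found in polynomial time [16], so part (a) is an efficient guarantee. Part (b) concerns the eigenvectors themselves. It does not rule out every rounding of them.

### C. Estimating the Subspace Number

**Theorem 5.3.** *Under Assumption 1 with $kr>d$ and $k\le d^{c_0}$, with high probability $\nu_2=d/(kr)+o(1)$. Consequently, for fixed $\tau\in(0,1)$ and $\varepsilon>0$, if $kr\ge(1+\varepsilon)d/(1-\tau)$, then $\hat k=1$ with high probability.*

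For the value $\tau=0.08$ chosen in [1], this happens once the total dimension $kr$ exceeds $d$ by 9%.

## VI. Conclusion and Future Work

We determined how far the segmentation guarantee of LRR extends on random subspaces. Under Assumption 1, model estimation fails at total dimension of order $d$, the eigenvectors follow the classes up to total dimension of order $d^2$, and the minimum cut is exact up to $\ln k\sim d/(2\sqrt r)$. Several questions remain.

- We do not know how close to the NCut threshold a polynomial-time algorithm can come.
- Assumption 1 excludes subspaces of fixed dimension, as well as noisy samples.
- Larger exponents in (2), as used in [6], may move the thresholds.

## Appendix

### A. Standard Facts

**(F1)** [17, Proposition 5.34 and Corollary 5.35] A 1-Lipschitz function $h$ of a standard Gaussian vector satisfies $\Pr(h>\mathbb Eh+\sqrt{2t})\le e^{-t}$. With probability at least $1-2e^{-t}$, the singular values of a $p\times m$ standard Gaussian matrix with $p\ge m$ lie within $\sqrt m+\sqrt{2t}$ of $\sqrt p$.

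**(F2)** [17, Theorem 5.39] Let $y_1,\dots,y_L$ be independent uniform unit vectors in $\mathbb R^r$. With probability at least $1-2e^{-t}$, the square roots of the eigenvalues of $r\sum y_iy_i^T$ lie within $C\sqrt{r+t}$ of $\sqrt L$.

**(F3)** [18, Theorem 1.1] Let $A_j$ be independent positive semidefinite $p\times p$ matrices with $\|A_j\|\le L$. With probability at least $1-1/p$, we have $\|\sum A_j\|\le C(\|\mathbb E\sum A_j\|+L\ln p)$.

**(F4)** [19, Lemma 2.1] Let $v_1,\dots,v_R$ be independent uniform unit vectors in $\mathbb R^d$, where $R\to\infty$ and $R=o(d^2)$. Let $\Theta_{ij}=\langle v_i,v_j\rangle^2$. With high probability $\|\Theta-\mathbb E\Theta\|=o(1)$, and hence $\Theta\succeq(1-o(1))I$.

### B. Proofs

#### 1) Proof of Theorem 4.1 and Corollary 4.1

By averaging, there are unit vectors $v_1,\dots,v_k$ with $\frac1n\sum_i\max_j\langle u_i,v_j\rangle^2\ge\mu$. Group the indices by a maximizing $j$. If fewer than $k$ groups are nonempty, split groups until there are $k$. This gives a partition $\mathcal P'$ in which each part $S$ has a vector $v_S$.

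Let $\rho_S=|S|^{-1}\sum_{i\in S}u_iu_i^T$. This matrix has trace 1, so
$$\frac{W(S,S)}{|S|^2}=\|\rho_S\|_F^2=\frac1d+\Big\|\rho_S-\frac Id\Big\|_F^2\ge\frac1d+\Big(v_S^T\rho_Sv_S-\frac1d\Big)^2.$$
The function $\theta(t)=\sqrt{1/d+(t-1/d)^2}$ is convex, and it increases for $t\ge1/d$. Since $\mu\ge1/d$, Jensen's inequality gives $\sum_{S\in\mathcal P'}\sqrt{W(S,S)}\ge n\theta(\mu)$. By Cauchy–Schwarz,
$$\mathrm{NA}(\mathcal P')\ge\frac{n^2\theta(\mu)^2}{\sum_i\delta_i}\ge\frac{n\theta(\mu)^2}{\delta_{\max}}.$$
The first claim follows from $\mathrm{NA}(\mathcal P)\ge\mathrm{NA}(\mathcal P')$ and (3).

To bound $\mu$, write the $v_j$ as normalized Gaussian vectors. Select the one whose squared coordinate along $u$ is largest, and call this value $\xi$. Jensen's inequality in the other $d-1$ coordinates gives $\mu\ge\mathbb E[\xi/(\xi+d)]$. The second claim follows because $\xi/(2\ln k)\to1$ in probability.

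For the corollary, the first claim gives $\mu\le(1+o(1))r^{-1/2}$. Since $d/\sqrt r\to\infty$, we may assume that $k\to\infty$. The second claim then gives $s\le(1+o(1))r^{-1/2}$. ∎

#### 2) Proof of Theorem 4.2

The numerator of $\alpha$ is at most $\mathrm{tr}(P\bar W)=\mathrm{NA}(\Omega)\le nw(\Omega)/\delta_{\min}$. The matrix $W$ is the Gram matrix of the symmetric matrices $u_iu_i^T$, so its rank is at most $p=d(d+1)/2$. Hence the denominator is at least
$$\min\{1,k/p\}\,\mathrm{tr}\,\bar W\ge\min\{1,k/p\}\,n/\delta_{\max}.$$
This proves the first bound.

Let $M=\sum_ju_ju_j^T$. By Cauchy–Schwarz, $1\le(u_i^TMu_i)(u_i^TM^\dagger u_i)$. Since $\delta_i=u_i^TMu_i$, we get $\mathrm{tr}\,\bar W=\sum_i1/\delta_i\le\mathrm{tr}(MM^\dagger)\le d$. So at most $d/(1-\tau)$ eigenvalues exceed $1-\tau$. Every other eigenvalue has $f_\tau(1-\nu_j)=1$, which proves the second bound. ∎

#### 3) Three Auxiliary Lemmas

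The first lemma supplies the sharp constant.

**Lemma A.1.** *Let $B\succeq0$ be fixed, and let $G$ be a standard Gaussian matrix with $d$ rows. Put $f=\|GBG^T-\mathrm{tr}(B)I\|_F$ and $h=\sqrt{f+\mathrm{tr}B}$. Then $h$ is a $\sqrt{\|B\|}$-Lipschitz function of $G$, and $(\mathbb Eh)^2\le\mathrm{tr}B+2d\|B\|_F$. Consequently, with probability at least $1-e^{-t}$,*
$$f\le\Big(\sqrt{\mathrm{tr}B+2d\|B\|_F}+\sqrt{2t\|B\|}\Big)^2.$$

*Proof.* Where $f>0$, the gradient is $\nabla f=2(GBG^T-\mathrm{tr}(B)I)GB/f$. Hence
$$\|\nabla f\|_F^2\le4\|GB\|^2\le4\|B\|\,\|GBG^T\|\le4\|B\|h^2,$$
and so $\|\nabla h\|_F^2\le\|B\|$. Diagonalizing $B$ gives $\mathbb Ef^2=d(d+1)\|B\|_F^2$, which bounds $\mathbb Eh$. Now apply (F1). ∎

From here on, Assumption 1 holds. All error terms are uniform over samples, classes and index sets. For a large constant $C$, set
$$\ell=r+\ln k,\qquad K=\ell\sqrt{\ln d},\qquad\gamma=C\ell(\ln d)^{3/2}/r,\qquad H_a=\frac rN\sum_{i\in\Omega_a}y_iy_i^T.$$
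Assumption 1 gives
$$K=o(N),\qquad\gamma\ln d=o(N/r),\qquad\gamma\ln d=o(\sigma d).\tag{4}$$
For the last relation, note that $\gamma\ln d/d\le C(\ln d)^{5/2}(1/d+s/r)$.

**Lemma A.2.** *With high probability, for all $a$ and all $S\subseteq\Omega_a$:*

1. *$\|H_a-I\|\le1/\ln d$;*
2. *if $|S|<K$, then $\|\sum_{i\in S}y_iy_i^T\|\le\gamma$;*
3. *if $|S|\ge K$, then $\|\sum_{i\in S}(y_iy_i^T-I/r)\|_F=o(|S|/\sqrt r)$.*

*Proof.* Item 1 follows from (F2) with $t=\ell$ and a union bound over $a$.

There are at most $kN^L$ sets $S$ of size $L$. With $t=\ln k+2L\ln N$, failure probabilities $2e^{-t}$ therefore sum to $O(1/N)$ over all sets. Item 2 follows from (F2) with this $t$.

For item 3, realize the $y_i$, $i\in S$, as the directions of the columns of an $r\times L$ Gaussian matrix $G'$. Then $r\sum_Sy_iy_i^T$ is the conditional expectation of $G'G'^T$ given the directions. Take $h$ from Lemma A.1 for $G'$ and $B=I_L$. Integrating the tail in (F1) gives $\mathbb E\exp((h-\mathbb Eh)_+^2/4)\le2$. By Jensen's inequality,
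$$\mathbb E\exp\Big(\frac r8\Big\|\sum_{i\in S}\Big(y_iy_i^T-\frac Ir\Big)\Big\|_F\Big)\le\mathbb Ee^{h^2/8}\le2\exp\Big(\frac{L+2r\sqrt L}4\Big).$$
So the norm is at most $4\sqrt L+(2L+8t)/r$ with probability at least $1-2e^{-t}$. For $L\ge K$, this is at most $CL(K^{-1/2}+\ln d/r)=o(L/\sqrt r)$. ∎

Now suppose that $R>d$. Let $G=[G_1,\dots,G_k]$. For $i\in\Omega_a$, let $z_i\in\mathbb R^R$ equal $y_i$ in block $a$ and zero elsewhere, so that $x_i=Gz_i$. Define
$$Q=[Q_1,\dots,Q_k]=\sqrt{R/d}\,(GG^T)^{-1/2}G,\qquad q_i=Qz_i,\qquad M_S=\sum_{i\in S}q_iq_i^T.$$
Thus $QQ^T=(R/d)I$. We call $R$ *small* if $R\le d\sqrt{\ln d}$, and *large* otherwise.

**Lemma A.3.** *If $R>d$, the following hold with high probability.*

1. *$\|G_a\|\le3\sqrt d$ and $\|Q_a\|\le9$ for all $a$. If $R$ is large, then $Q=T_1G/\sqrt d$ with a symmetric $T_1=I+o(1)$.*
2. *$\|q_i\|^2=1+o(1)$, and $\|Q_b^Tq_i\|^2=r\eta+\mathbf 1\{i\in\Omega_b\}+o(1)$. If $k\le d^{c_0}$ and $i\notin\Omega_b$, the last error is $O(r/(d\ln d))$.*
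3. *Up to a common orthogonal map, $u_i=Tq_i/\|Tq_i\|$ with a symmetric $T=I+o(1)$. Also $\delta_i=(1+o(1))n/d$ and $W(S,S)=(1+o(1))\|M_S\|_F^2$.*
4. *Both $W(\{i\},\Omega_b)$ and $q_i^TM_{\Omega_b}q_i$ equal $N\big(\eta+\mathbf 1\{i\in\Omega_b\}/r+o(1/r)\big)$.*

*Proof.* *Item 1.* Apply (F1) with $t=d/18$. This gives $\|G_a\|\le3\sqrt d$ for all $a$, and places the singular values of $G$ within $\frac43\sqrt d$ of $\sqrt R$. If $R\le4d$, then $\|Q_a\|\le\|Q\|\le2$. Otherwise the singular values of $G$ are at least $\sqrt R/3$, so $\|Q_a\|\le9$. For large $R$, take $T_1=(GG^T/R)^{-1/2}$.

*Item 2.* We have $Q^TQ=(R/d)\Pi$, where $\Pi$ is a uniformly random projection of rank $d$ in $\mathbb R^R$. Condition on $z_i$. By rotation invariance,
$$\Pi z_i=\beta z_i+\sqrt{\beta(1-\beta)}\,\omega,\qquad\beta=\|\Pi z_i\|^2,$$
where $\omega$ is a uniform unit vector orthogonal to $z_i$. Let $\omega_b$ be block $b$ of $\omega$. Then $\|q_i\|^2=R\beta/d$ and
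$$\|Q_b^Tq_i\|^2=(R/d)^2\big(\beta^2\,\mathbf 1\{i\in\Omega_b\}+\beta(1-\beta)\|\omega_b\|^2\big).$$
Both $\beta$ and $\|\omega_b\|^2$ are ratios of chi-square variables. By (F1) with $m=1$ and $t=3\ln n$, simultaneously for all $i$ and $b$,
$$R\beta=d+O(\sqrt{d\ln n}),\qquad R\|\omega_b\|^2=r+O(\sqrt{r\ln n}+\ln n).$$
So the term containing $\omega_b$ equals $r\eta+O((\sqrt{r\ln n}+\ln n)/d)$. This error is $o(1)$ because $\ln n=o(d)$. If $k\le d^{c_0}$, then $\ln n=O(\ln d)$, and the error is $O(r/(d\ln d))$ because $r\ge\ln^3d$.

*Item 3.* By Lemma A.2,
$$\frac dn\sum_iq_iq_i^T=\frac dR\,Q\,\mathrm{diag}(H_1,\dots,H_k)\,Q^T=I+o(1).$$
Let $T$ be the inverse square root of this matrix. The rows of $\sqrt{d/n}\,T[q_1,\dots,q_n]$ form an orthonormal basis of the row space of $X$, which gives the formula for $u_i$. Since $\|Tq_i\|=1+o(1)$, we get $\sum_ju_ju_j^T=(n/d)(I+o(1))$, and the degree estimate follows. The entries of $W$ are nonnegative, so $W(S,S)=(1+o(1))\|TM_ST\|_F^2=(1+o(1))\|M_S\|_F^2$.

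*Item 4.* By Lemma A.2, the two quantities equal $(1+o(1))N/r$ times $\|Q_b^TT^2q_i\|^2$ and $\|Q_b^Tq_i\|^2$, respectively. These two norms differ by $o(1)$ because $\|Q_b\|\le9$. Now apply item 2. ∎

#### 4) Proof of Lemma 5.1

Call a set *heavy* if it meets each class in either zero or at least $K$ indices. Call it *light* if it meets each class in fewer than $K$ indices.

*Heavy sets.* Let $n_a=|S\cap\Omega_a|$. Apply Lemma A.2(3) to $S\cap\Omega_a$ and to $\Omega_a$. Since $\|Q_a\|\le9$,
$$\Big\|M_S-\sum_a\frac{n_a}NM_{\Omega_a}\Big\|_F=o(|S|/\sqrt r).$$
By Lemma A.3(4),
$$\Big\|\sum_a\frac{n_a}NM_{\Omega_a}\Big\|_F^2=\eta|S|^2+\frac1r\sum_an_a^2+o(|S|^2/r).$$
Since $\sum_an_a^2\le m(S)|S|$ and $\eta\le1/r$, Lemma A.3(3) gives
$$\Psi(S)\le\eta|S|+m(S)/r+o(|S|/r).\tag{5}$$

*Light sets.* We claim that
$$\Psi(S)\le(\eta+s^2)|S|+o(\sigma^2)(|S|+N).\tag{6}$$
The matrix $B_S=\sum_{i\in S}z_iz_i^T$ is block-diagonal with trace $|S|$. By Lemma A.2(2), $\|B_S\|\le\gamma$, and so $\|B_S\|_F^2\le\gamma|S|$.

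If $R$ is small, then $\|M_S\|_F^2=\|QB_SQ^T\|_F^2\le\gamma|S|\ln d$. By (4), $\Psi(S)=o(N/r)$, which proves (6).

Let $R$ be large. Condition on the $y_i$, assuming that they satisfy Lemma A.2. For $1\le L<K$, call a set *$L$-regular* if it meets each class in zero or $L$ indices. At most $k^jN^{jL}$ such sets meet exactly $j$ classes. Apply Lemma A.1 to each of their matrices $B_S$, with $t=j\ln k+2jL\ln N$. The total failure probability is at most $\sum_{j,L\ge1}N^{-jL}=O(1/N)$.

For such a set, $|S|=jL$ and $\|B_S\|\le\min\{L,\gamma\}$. Hence
$$\frac{2t\|B_S\|}d\le s'|S|,\qquad s'=s+\frac{4\gamma\ln N}d=s+o(\sigma),$$
by (4). Put $A_S=GB_SG^T/d$. Every regular set then satisfies
$$\Big\|A_S-\frac{|S|}dI\Big\|_F\le\Big(\sqrt{|S|/d+2\sqrt{\gamma|S|}}+\sqrt{s'|S|}\Big)^2.\tag{7}$$

Now let $S$ be any light set. Split each $S\cap\Omega_a$ according to the binary expansion of its size, and collect the pieces of equal size. This partitions $S$ into $J=O(\ln d)$ regular sets. Sum (7) over them. By the Minkowski and Cauchy–Schwarz inequalities, (7) holds for $S$ with $\gamma J$ in place of $\gamma$. Since $\gamma J=o(N/r)$ and $1/d=o(\sigma)$,
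$$\Big\|A_S-\frac{|S|}dI\Big\|_F\le s|S|+o(\sigma)\big(|S|+\sqrt{N|S|}\big).$$
The traceless part of $A_S$ has Frobenius norm at most the left side. By Lemma A.3(1,2), $\mathrm{tr}A_S=(1+o(1))|S|$. Therefore
$$\|A_S\|_F^2/|S|\le(1/d+s^2)|S|+o(\sigma^2)(|S|+N).$$
Finally, $M_S=T_1A_ST_1$. Also $k\ge R/d\to\infty$, so $1/d=\eta+o(1/r)$. This proves (6).

*General sets.* Write $S=S_1\cup S_2$, where $S_1$ collects the intersections $S\cap\Omega_a$ of size at least $K$ and $S_2$ is the rest. Since $\sqrt{W(S,S)}=\|\sum_{i\in S}u_iu_i^T\|_F$, the triangle and Cauchy–Schwarz inequalities give $\Psi(S)\le\Psi(S_1)+\Psi(S_2)$, with $\Psi(\emptyset)=0$. Moreover, $|S_2|\le|S|-m(S)+K$ and $K=o(N)$. Adding (5) and (6) proves the lemma. ∎

#### 5) Proof of Theorem 5.1

**Part (a).** If $R\le d$, then $G$ has full column rank almost surely. So $Z^*$ is block-diagonal, with entries $(r/N)\,y_i^TH_a^{-1}y_j$ inside class $a$. These entries are almost surely nonzero. The connected components of $W$ are then exactly the classes, which proves the claim.

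Let $R>d$. Here $rs^2\le1-\varepsilon$ and $\sigma^2=1/r$. Define
$$g(S)=\frac{rn}d\cdot\frac{W(S,S)}{\mathrm{vol}(S)}-r\eta|S|.$$
The minimum cuts are the maximizers of $\sum_{S\in\mathcal P}g(S)$. Lemma A.3 gives $g(\Omega_a)=(1+o(1))N$, and Lemma 5.1 gives
$$g(S)\le m(S)+(1-\varepsilon)(|S|-m(S))+o(|S|+N).\tag{8}$$

For $i\in\Omega_a$, set $\pi_i=g(\Omega_a)/N-\varepsilon/2=1-\varepsilon/2+o(1)$. Define the slack
$$\Delta(S)=\frac{\varepsilon N}2+\sum_{i\in S}\pi_i-g(S).$$
Then $\Delta(\Omega_a)=0$, and $\sum_{S\in\mathcal P}(g(S)+\Delta(S))$ is the same for every partition into $k$ parts. So it suffices to show that $\Delta(S)>0$ for every nonempty $S$ that is not a class.

Fix such an $S$, and choose $a$ with $|S\cap\Omega_a|=m(S)$. Put
$$S^+=S\setminus\Omega_a,\qquad S^-=\Omega_a\setminus S,\qquad e^\pm=|S^\pm|,\qquad e=e^++e^->0.$$
Since $m(S)=N-e^-$ and $|S|-m(S)=e^+$, (8) gives $\Delta(S)\ge\varepsilon e/2-o(N+e)$. This is positive unless $e=o(N)$.

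Suppose that $e=o(N)$. Lemma 5.1 gives $W(S^\pm,S^\pm)=e^\pm\Psi(S^\pm)=o(Ne/r)$. Since $W\succeq0$, the same bound holds for $W(S^+,S^-)$. Put $p=\eta+1/r$. By Lemma A.3(3,4),
$$W(S,S)=W(\Omega_a,\Omega_a)+2N(\eta e^+-pe^-)+o(Ne/r),$$
$$\tfrac dn\mathrm{vol}(S)=\tfrac dn\mathrm{vol}(\Omega_a)+e^+-e^-+o(e).$$
Here $W(\Omega_a,\Omega_a)=(1+o(1))N^2p$ and $\frac dn\mathrm{vol}(\Omega_a)=(1+o(1))N$. Taking the difference of the two ratios yields
$$g(S)-g(\Omega_a)=r\big[2\eta e^+-2pe^--(p+\eta)(e^+-e^-)\big]+o(e)=-e+o(e).$$
Therefore
$$\Delta(S)=(1-\varepsilon/2)(e^+-e^-)+e+o(e)\ge\varepsilon e/2-o(e)>0.$$

**Part (b).** Here $k\to\infty$, $R>d$, $\sigma=s=o(1)$ and $s^2\ge(1+\varepsilon)^2/r$. Let $\mathcal P$ be a minimum cut. Lemma A.3 gives $\kappa=1+o(1)$, so Theorem 4.1 yields
$$w(\mathcal P)\ge1/d+s^2-o(s^2).$$
Summing Lemma 5.1 over the $k$ parts yields
$$w(\mathcal P)\le1/d+s^2-(s^2-1/r)\,\mathrm{acc}(\mathcal P)+o(s^2).$$
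Since $s^2-1/r\ge(1-(1+\varepsilon)^{-2})s^2$, we conclude that $\mathrm{acc}(\mathcal P)=o(1)$. ∎

#### 6) Proofs of Theorems 5.2 and 5.3

Lemma A.3 gives $\kappa\,w(\Omega)\le2/r$ for large $d$. So Theorem 5.2(b) follows from Theorem 4.2. In the remaining statements, $k\le d^{c_0}$.

Define linear maps from symmetric $d\times d$ matrices to $\mathbb R^n$ by setting, for $i\in\Omega_a$,
$$(F_1M)_i=\sqrt{\tfrac rN}\,\big\langle Q_aQ_a^T/r,\,M\big\rangle,\qquad(F_2M)_i=\sqrt{\tfrac rN}\,\big\langle Q_a(y_iy_i^T-I/r)Q_a^T,\,M\big\rangle.$$
By Lemma A.3(3),
$$\bar W=\frac dR\,FF^T,\qquad F=\Lambda(F_1+F_2)\mathcal T,\tag{9}$$
where $\Lambda$ is diagonal, $\mathcal T(M)=TMT$, and both are $I+o(1)$.

*The fluctuation $F_2$.* Let $H^\circ$ denote the traceless part of a matrix $H$, and put
$$\zeta=\sup_{\|M\|_F=1}\sum_a\|(Q_a^TMQ_a)^\circ\|_F^2.$$
We claim that $\zeta\le C(kr^2/d^2+\ln d)$ with high probability. For small $R$, we have $\zeta\le\|Q\|^4\le\ln d$. For large $R$, we may replace $Q_a$ by $G_a/\sqrt d$ at the cost of a factor $\|T_1\|^4$. The quadratic forms
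$$M\mapsto d^{-2}\|(G_a^TMG_a)^\circ\|_F^2\;\mathbf 1\{\|G_a\|\le3\sqrt d\}$$
are independent and have norm at most 81. Their expectations are at most
$$d^{-2}\,\mathbb E\|G_a^TMG_a-\mathrm{tr}(M)I\|_F^2=r(r+1)\|M\|_F^2/d^2.$$
So the claim follows from (F3).

Now condition on $G$. The rows of $F_2$ are independent, with squared norm at most $Cr/N$. For symmetric $H$, the variance of $y_i^THy_i$ is $2\|H^\circ\|_F^2/(r(r+2))$. Hence $\|\mathbb EF_2^TF_2\|\le2\zeta/r$, and (F3) gives
$$\|F_2\|^2\le C\Big(\frac\zeta r+\frac{r\ln d}N\Big)\le\frac{CR}{d^2}+o(1).\tag{10}$$

*The class means $F_1$.* Let $\chi$ be the $n\times k$ matrix with columns $1_{\Omega_a}/\sqrt N$. Then $F_1F_1^T=\chi\Gamma\chi^T$, where $\Gamma_{ab}=\|Q_a^TQ_b\|_F^2/r$. By Lemma A.2(1), the average of $\|Q_b^Tq_i\|^2$ over $i\in\Omega_a$ is $(1+O(1/\ln d))\Gamma_{ab}$. Applying Lemma A.3(2) and summing the errors along each row gives
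$$\|\Gamma-I-r\eta\,\mathbf 1\mathbf 1^T\|=o(1)+O\Big(\frac R{d\ln d}\Big).\tag{11}$$

*Theorem 5.3.* By (11), the second eigenvalue of $(d/R)\Gamma$ is $d/R+o(1)$. By (10), $(d/R)\|F_2\|^2=o(1)$. So (9) and Weyl's inequality give $\nu_2=d/R+o(1)$. If $R\ge(1+\varepsilon)d/(1-\tau)$, then $1-\nu_j\ge\tau$ for all $j\ge2$. Since $f_\tau(0)=0$, we get $\hat k=1$.

*Theorem 5.2(a).* Now $R=o(d^2)$, so $\|F_2\|=o(1)$ by (10). We first check that $\Gamma\succeq(1-o(1))I$. For small $R$ this follows from (11). For large $R$, every column of $G$ has squared norm $(1+o(1))d$ by (F1). Applying (F4) to the directions of these columns gives, for all $c\in\mathbb R^k$,
$$c^T\Gamma c=\frac{1+o(1)}r\Big\|\sum_ac_a\frac{G_aG_a^T}d\Big\|_F^2\ge(1-o(1))\|c\|^2.$$
Hence the $k$-th singular value of $F$ is at least $1-o(1)$.

Let $P'$ be the projection onto the column space of $\Lambda\chi$. Then $(I-P')F=(I-P')\Lambda F_2\mathcal T$ has norm $o(1)$. The columns of $\Phi$ are the leading left singular vectors of $F$, so $\|(I-P')\Phi\|=o(1)$. Both $P'$ and $P$ are within $o(1)$ of $\chi\chi^T$. Therefore $\alpha\to1$, and
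$$\|\Phi-\chi O\|=o(1),\qquad O=\chi^T\Phi.$$
All singular values of $O$ are $1-o(1)$. The displayed estimate also holds with $\sqrt{n/d}\,D^{-1/2}\Phi$ in place of $\Phi$ and the same $O$, so the following argument covers both embeddings.

The matrix $\chi O$ has $k$ distinct rows, one for each class, at mutual distance greater than $N^{-1/2}$. Hence the optimal $k$-means cost is $o(k)$. Given a constant-factor solution, let row $i$ of $\hat\Phi$ be the center assigned to sample $i$. Then $\|\hat\Phi-\chi O\|_F^2=o(k)$. So all but $o(kN)=o(n)$ rows of $\hat\Phi$ lie within $\frac12N^{-1/2}$ of the corresponding rows of $\chi O$. Two such samples with the same center belong to the same class. The accuracy is therefore $1-o(1)$. ∎

## References

[1] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, and Y. Ma, "Robust recovery of subspace structures by low-rank representation," *IEEE TPAMI*, 2013. arXiv:1010.2955.

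[2] J. Shi and J. Malik, "Normalized cuts and image segmentation," *IEEE TPAMI*, 2000.

[3] J. Costeira and T. Kanade, "A multibody factorization method for independently moving objects," *IJCV*, 1998.

[4] M. Rahmani, "Provable clustering of a union of linear manifolds using optimal directions," arXiv:2201.02745.

[5] Y.-X. Wang, H. Xu, and C. Leng, "Provable subspace clustering: When LRR meets SSC," *NIPS*, 2013.

[6] P. Ji, M. Salzmann, and H. Li, "Shape interaction matrix revisited and robustified," *ICCV*, 2015. arXiv:1509.02649.

[7] N. Mrabah et al., "LoomSC: Scalable deep subspace clustering with projector factorization and exact spectral reduction," arXiv:2610.10266.

[8] M. Soltanolkotabi and E. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, 2012.

[9] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," arXiv:1307.4891.

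[10] G. Li and Y. Gu, "Theory of spectral method for union of subspaces-based random geometry graph," arXiv:1907.10906.

[11] I. Dhillon, Y. Guan, and B. Kulis, "Kernel k-means, spectral clustering and normalized cuts," *KDD*, 2004.

[12] S. Ling and T. Strohmer, "Certifying global optimality of graph cuts via semidefinite relaxation," *Found. Comput. Math.*, 2020.

[13] H. Liu, P. Wang, and L. Balzano, "A concentration inequality for the covariance matrix of an arbitrary subset of random vectors," arXiv:2606.24766.

[14] C. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, 1959.

[15] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, 2015.

[16] T. Kanungo et al., "A local search approximation algorithm for k-means clustering," *Comput. Geom.*, 2004.

[17] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

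[18] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[19] A. Bandeira, A. Maillard, S. Mendelson, and E. Paquette, "Fitting an ellipsoid to a quadratic number of random points," arXiv:2307.01181.
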